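\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the Equivalence of the Primal-Dual Method of Multipliers and the Kalman Filter: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Kleijn and Heusdens showed that the primal-dual method of multipliers (PDMM), with suitable weights, solves quadratic problems over trees in finitely many iterations, and that on the chain graph of a linear state-space model it reproduces the Kalman filter. We give short proofs of both results in their full generality. The local minimizer of PDMM is never computed. Instead, each message is written as a primal term plus a weighted multiplier. One three-line identity then shows both that the weights are the Kalman covariances and that the messages are the Kalman predictions. The proofs use neither the Woodbury identity nor any convergence theory for PDMM.
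\end{abstract}

\section{Introduction}

Distributed optimization lets the nodes of a network solve a common problem by local computation and exchanges with their neighbours. Splitting methods such as the alternating direction method of multipliers are standard tools for this task, and their speed depends strongly on the choice of weights \cite{GB}. The primal-dual method of multipliers (PDMM) of Zhang and Heusdens \cite{ZH} is a method of this kind for problems with a linear constraint on each edge of a graph. Sherson, Heusdens and Kleijn \cite{SHK} identified it as a Peaceman-Rachford splitting.

The Kalman filter \cite{Kalman,KSH} predicts the state of a linear system from noisy measurements. It too can be read as an optimization method, namely as block elimination in a least-squares problem over a chain \cite{ABP}.

Zhang, Kleijn and Heusdens \cite{ZKH} connected the two algorithms. They found weights with which PDMM terminates on quadratic problems over trees \cite[Theorems~2--4]{ZKH}. Their main result is that, for a state-space model, these weights are the Kalman covariances and the forward messages are the Kalman predictions \cite[Proposition~1, Theorem~5]{ZKH}. The proof solves the local problem of PDMM explicitly, reduces the answer to an expression in inverse covariances, and converts each coefficient to covariance form. This takes five applications of the Woodbury identity. Optimality of the limit on a tree is taken from the convergence analysis in \cite{ZH}. Sinha and de Sturler \cite{SdS} have since determined exact settling times for scalar consensus over trees. We know of no other proof of the equivalence with the Kalman filter.

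In this paper we leave the local problem unsolved and use only its stationarity condition. On the chain, a forward message has the form $z+P\lambda$, with $z$ a state, $P$ a weight and $\lambda$ a multiplier. A Kalman step carries ``state plus covariance times multiplier'' at one time to the same expression at the next time. With zero data, this identity shows that the weights are the covariances. With the actual data, it shows that the messages are the predictions. For trees, a symmetry argument on one edge replaces the convergence analysis.

The ingredients have precedents. Our form of the update is, for scalar weights, the reflected-resolvent computation of \cite{SHK}. Lemma~\ref{lem:forward} restates \cite[Lemma~1]{ZKH} in a simpler form, and the cancellation in it is that of a reflection-free port in a wave digital filter \cite{Fettweis} or of a transparent transmission condition in a Schwarz method \cite{GZ}. Lemma~\ref{lem:step} is one step of the classical sweep method behind the Bryson-Frazier smoother \cite{BH,KSH}. Our contribution is to observe that the PDMM message is the sweep variable, and to deduce the equivalence from this alone.

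Section~\ref{sec:problem} states the problem and Section~\ref{sec:pdmm} rewrites the PDMM update. Section~\ref{sec:tree} proves finite-time convergence. Section~\ref{sec:kalman} proves the main result, using from Section~\ref{sec:tree} only the definition of the weights. Section~\ref{sec:end} concludes.

\section{Problem Definition}
\label{sec:problem}

\subsection{Notations}

Let $(\mathcal V,\mathcal E)$ be a finite undirected tree, and let $\mathcal N_i$ be the set of neighbours of node $i$. A quantity with subscript $ij$ belongs to an edge and is unchanged when $i$ and $j$ are exchanged. A quantity with subscript $i|j$ belongs to the end $i$ of that edge. We write $M\succ0$ (or $M\succeq0$) for a symmetric positive definite (or semi-definite) matrix, and $\|y\|_M^2=y^TMy$.

\subsection{Decomposable quadratic optimization}

Given $f_i(x_i)=\frac12x_i^T\Sigma_ix_i-a_i^Tx_i$ with $\Sigma_i\succeq0$, the problem is
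\begin{equation}
\min_x\sum_{i\in\mathcal V}f_i(x_i)\ \text{ s.t. }\ A_{i|j}x_i+A_{j|i}x_j=c_{ij},\ (i,j)\in\mathcal E.
\label{problem}
\end{equation}
By convexity, a feasible $x$ is optimal if there are edge multipliers $\delta_{ij}$ with
\begin{equation}
\nabla f_i(x_i)=\sum_{j\in\mathcal N_i}A_{i|j}^T\delta_{ij},\qquad i\in\mathcal V.
\label{kkt}
\end{equation}
We keep the standing assumption of \cite{ZKH}.

\begin{assumption}
\label{ass:kkt}
Some feasible $x$ satisfies (\ref{kkt}) for some $\delta$.
\end{assumption}

\section{Primal-Dual Method of Multipliers}
\label{sec:pdmm}

\subsection{Message-passing framework}

Each edge carries a weight $P_{ij}\succ0$ and two messages, $m_{i\to j}$ and $m_{j\to i}$, whose initial values are arbitrary. When node $i$ is activated, it computes
\begin{align}
x_i&\in\arg\min_{\xi}\Big[f_i(\xi)+\sum_{j\in\mathcal N_i}\tfrac12\|A_{i|j}\xi-m_{j\to i}\|^2_{P_{ij}^{-1}}\Big],\label{xup}\\
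m_{i\to j}&=m_{j\to i}+c_{ij}-2A_{i|j}x_i,\qquad j\in\mathcal N_i.\label{mup}
\end{align}
An iteration of \emph{synchronous} PDMM activates all nodes, using the messages of the previous iteration. An iteration of \emph{asynchronous} PDMM activates one node.

The minimum in (\ref{xup}) is attained. Indeed, the range of the Hessian is the sum of the ranges of $\Sigma_i$ and the $A_{i|j}^T$, and by (\ref{kkt}) it contains the coefficient of the linear term. If there are several minimizers, we choose one by a fixed rule, such as least norm. Below, this can happen only at the root.

\subsection{Node equations}

Put $\lambda_{i|j}=P_{ij}^{-1}(m_{j\to i}-A_{i|j}x_i)$. Stationarity in (\ref{xup}), the definition of $\lambda_{i|j}$, and (\ref{mup}) become
\begin{align}
\nabla f_i(x_i)&=\sum_{j\in\mathcal N_i}A_{i|j}^T\lambda_{i|j},\label{stat}\\
m_{j\to i}&=A_{i|j}x_i+P_{ij}\lambda_{i|j},\label{in}\\
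m_{i\to j}&=c_{ij}-A_{i|j}x_i+P_{ij}\lambda_{i|j}.\label{out}
\end{align}
These three equations are all that we use about PDMM.

\section{Finite-Time Convergence over a Tree-Structured Graph}
\label{sec:tree}

\subsection{Parameter selection}

Fix a root $r$. Let $d_i$ be the distance from $i$ to $r$, and let $d=\max_id_i$. The weights of \cite{ZKH} are defined from the leaves towards the root. For $i\ne r$ with parent $j$,
\begin{equation}
\begin{aligned}
J_i&=\Sigma_i+\sum_{w\in\mathcal N_i\setminus\{j\}}A_{i|w}^TP_{iw}^{-1}A_{i|w},\\
P_{ij}&=A_{i|j}J_i^{-1}A_{i|j}^T.
\end{aligned}
\label{weights}
\end{equation}

\begin{assumption}
\label{ass:weights}
As in \cite{ZKH}, the recursion (\ref{weights}) is well defined and gives $P_{ij}\succ0$ on every edge.
\end{assumption}

\subsection{Convergence properties of PDMM}

A message is \emph{forward} if it goes from a child to its parent, and \emph{backward} otherwise. With the weights (\ref{weights}), the forward message of a node depends only on the messages from its children.

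\begin{lemma}
\label{lem:forward}
An activation of a node $i$ with parent $j$ produces $m_{i\to j}=c_{ij}-A_{i|j}J_i^{-1}b_i$, where
\[
b_i=a_i+\sum_{w\in\mathcal N_i\setminus\{j\}}A_{i|w}^TP_{iw}^{-1}m_{w\to i}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:forward}.
\end{proof}

A \emph{forward sweep} activates every node except the root, children before parents. A \emph{backward sweep} activates every node, parents before children. The following statement contains \cite[Theorems~2--4]{ZKH}.

\begin{theorem}
\label{thm:tree}
Under Assumptions~\ref{ass:kkt} and~\ref{ass:weights}, problem (\ref{problem}) has an optimal solution $x^\star$ such that, for every initialization:
\begin{enumerate}
\item Synchronous PDMM has $x_i=x_i^\star$ from iteration $d+1+d_i$ on. Thus the root is optimal after $d+1$ iterations, and all nodes are optimal after $2d+1$.
\item If asynchronous PDMM performs a forward sweep and then a backward sweep, possibly with other activations in between, then $x_i=x_i^\star$ from the turn of $i$ in the backward sweep on. The two sweeps alone take $2|\mathcal V|-1$ iterations.
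\end{enumerate}
\end{theorem}

\begin{proof}
Define forward messages $m^\star$ by the formula of Lemma~\ref{lem:forward}, starting at the leaves. Then define $x_i^\star$ and backward messages $m^\star$ by (\ref{xup})--(\ref{mup}), starting at the root. A node that receives the messages $m^\star$ also sends the messages $m^\star$: to its children by definition, and to its parent by Lemma~\ref{lem:forward}.

Hence $m^\star_{i\to j}$ is given both by (\ref{out}) at node $i$ and by (\ref{in}) at node $j$. Equating the two expressions yields
\[
A_{i|j}x_i^\star+A_{j|i}x_j^\star-c_{ij}=P_{ij}(\lambda^\star_{i|j}-\lambda^\star_{j|i}).
\]
This holds for both orders of $i$ and $j$. The left side is symmetric in $i,j$ and the right side is antisymmetric, so both vanish. Thus $x^\star$ is feasible, $\lambda^\star_{i|j}=\lambda^\star_{j|i}$, and (\ref{stat}) is (\ref{kkt}). So $x^\star$ is optimal.

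Call a variable \emph{settled} once it has its starred value and keeps it. When the messages from the children of $i$ are settled, the next activation of $i$ settles its forward message, by Lemma~\ref{lem:forward}. So a forward sweep, or $d$ synchronous iterations, settles all forward messages. When all messages into $i$ are settled, the next activation of $i$ settles $x_i$ and all messages out of $i$. This applies first to the root, then to its children, and so on, which gives both claims.
\end{proof}

\begin{remark}
Tables~II and~III of \cite{ZKH} write the forward message as (\ref{xup})--(\ref{mup}) evaluated with the message from the parent set to zero. Our arguments allow any value of that message, so they cover this formula. The tables also omit the messages sent against the direction of a sweep, which the proof above does not need.
\end{remark}

\section{Relation to the Kalman Filter}
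\label{sec:kalman}

\subsection{State-space model and Kalman filter}

Consider the model
\begin{equation}
z_{i+1}=F_iz_i+G_iu_i,\qquad y_i=H_iz_i+v_i,\qquad i\ge0.
\label{model}
\end{equation}
The vectors $z_0$, $u_i$, $v_i$ are independent zero-mean Gaussians with covariances $\Pi_0,Q_i,R_i\succ0$. As in \cite{ZKH}, each $[G_i\ F_i]$ has full row rank.

Let $\hat z_i=E[z_i\mid y_0,\dots,y_{i-1}]$, and let $D_i$ be the covariance of $z_i-\hat z_i$. The Kalman filter \cite[Ch.~9]{KSH} computes them from $\hat z_0=0$ and $D_0=\Pi_0$ by
\begin{align}
\hat z_{i+1}&=L_i\hat z_i+K_iy_i,\label{kalman}\\
D_{i+1}&=F_iD_iF_i^T+G_iQ_iG_i^T-K_iS_iK_i^T,\label{riccati}
\end{align}
where $S_i=H_iD_iH_i^T+R_i$, $K_i=F_iD_iH_i^TS_i^{-1}$ and $L_i=F_i-K_iH_i$.

We use these definitions in the form
\begin{equation}
K_iR_i=L_iD_iH_i^T,\quad D_{i+1}=L_iD_iF_i^T+G_iQ_iG_i^T.
\label{gain}
\end{equation}
The first equation is $K_iS_i=F_iD_iH_i^T$ with $K_iH_iD_iH_i^T$ subtracted from both sides. The second is (\ref{riccati}) with $S_iK_i^T=H_iD_iF_i^T$.

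\subsection{Problem reformulation onto a chain graph}

Given $y_0,\dots,y_l$, the maximum likelihood (ML) problem of \cite{ZKH} is (\ref{problem}) on the chain $0,1,\dots,l+1$ with root $l+1$. The variables are $x_i=[u_i^T\ z_i^T]^T$. For $0\le i\le l$, up to additive constants in $f_i$,
\begin{gather*}
f_i(x_i)=\tfrac12\|u_i\|^2_{Q_i^{-1}}+\tfrac12\|y_i-H_iz_i\|^2_{R_i^{-1}},\\
A_{i|i+1}=-[G_i\ F_i],\quad A_{i+1|i}=[0\ I],\quad c_{i,i+1}=0.
\end{gather*}
The root has $f_{l+1}=0$, and node $0$ has the additional cost $\frac12\|z_0\|^2_{\Pi_0^{-1}}$. In (\ref{xup}) and (\ref{weights}), that cost acts exactly as an edge $(-1,0)$ with $A_{0|-1}=[0\ I]$ and the fixed values
\begin{equation}
P_{-1,0}=\Pi_0=D_0,\qquad m_{-1\to0}=0=\hat z_0.
\label{start}
\end{equation}
We treat it as such, so that node $0$ is not a special case.

The recursion (\ref{weights}) reads
\begin{equation}
\begin{aligned}
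J_i&=\operatorname{diag}\big(Q_i^{-1},\ H_i^TR_i^{-1}H_i+P_{i-1,i}^{-1}\big),\\
P_{i,i+1}&=[G_i\ F_i]\,J_i^{-1}\,[G_i\ F_i]^T.
\end{aligned}
\label{chainweights}
\end{equation}
These matrices are positive definite, by induction and the rank condition. At a node $i\le l$, write $u,z$ for the two parts of $x_i$, and put $\lambda=\lambda_{i|i-1}$, $\mu=\lambda_{i|i+1}$ and $y=y_i$. The two block rows of (\ref{stat}) are
\begin{equation}
u=-Q_iG_i^T\mu,\qquad \lambda+H_i^TR_i^{-1}(y-H_iz)=F_i^T\mu.
\label{chainstat}
\end{equation}
By (\ref{in}) and (\ref{out}), the forward messages received and sent are
\begin{align}
m_{i-1\to i}&=z+P_{i-1,i}\lambda,\label{chainin}\\
m_{i\to i+1}&=F_iz+G_iu+P_{i,i+1}\mu.\label{chainout}
\end{align}

\subsection{Equivalence of the update expressions}

A Kalman step maps an expression of the form (\ref{chainin}) to one of the form (\ref{chainout}), with covariances in place of weights.

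\begin{lemma}
\label{lem:step}
Any vectors $u,z,\lambda,\mu,y$ that satisfy (\ref{chainstat}) also satisfy
\begin{equation}
L_i(z+D_i\lambda)+K_iy=F_iz+G_iu+D_{i+1}\mu.
\label{key}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

Taking $y=0$ and $z+D_i\lambda=0$ in the lemma identifies the weights.

\begin{proposition}[{\cite[Proposition~1]{ZKH}}]
\label{prop:weights}
The weights (\ref{chainweights}) satisfy $P_{i,i+1}=D_{i+1}$ for $i=0,\dots,l$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

Taking the actual data gives the main result.

\begin{theorem}[{\cite[Theorem~5]{ZKH}}]
\label{thm:main}
With the weights (\ref{chainweights}) and any initialization, the forward sweep of PDMM produces
\[
m_{i\to i+1}=(F_i-K_iH_i)\,m_{i-1\to i}+K_iy_i=\hat z_{i+1}
\]
for $i=0,\dots,l$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:weights}, (\ref{start}) and (\ref{chainin})--(\ref{chainout}), the left side of (\ref{key}) is $L_im_{i-1\to i}+K_iy_i$ and the right side is $m_{i\to i+1}$. So the messages obey the recursion (\ref{kalman}), and by (\ref{start}) they have the same initial value.
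\end{proof}

Theorem~\ref{thm:tree} also applies to this chain. Assumption~\ref{ass:kkt} holds because a nonnegative quadratic attains its minimum on a nonempty affine set, and linear constraints always admit multipliers. The root computes $z_{l+1}=m_{l\to l+1}$, so $\hat z_{l+1}$ is the ML estimate of $z_{l+1}$. A backward sweep then returns the whole smoothed trajectory.

\begin{remark}
\label{rem:singular}
It is conjectured in \cite[Remark~6]{ZKH} that the weights need not be nonsingular for the ML problem. This is true for the two-sweep schedule if the update is read as (\ref{stat})--(\ref{out}), where no weight is inverted.

Drop the rank condition and set $P_{i,i+1}=D_{i+1}\succeq0$. Given $m_{i-1\to i}$ and $\mu$, equations (\ref{chainstat})--(\ref{chainin}) reduce to a system for $z$ with matrix $I+D_iH_i^TR_i^{-1}H_i$. This matrix is nonsingular, since a product of two positive semi-definite matrices has nonnegative eigenvalues. In the forward sweep, ignore the initial backward messages, for which (\ref{in}) may now be unsolvable, and choose any $\mu$. Lemma~\ref{lem:step} still gives $m_{i\to i+1}=\hat z_{i+1}$.

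In the backward sweep, the root takes $z_{l+1}=m_{l\to l+1}$ and $\lambda_{l+1|l}=0$, and node $i$ takes $\mu=\lambda_{i+1|i}$. Comparing (\ref{chainout}) at $i$ with (\ref{chainin}) at $i+1$ gives $z_{i+1}=F_iz_i+G_iu_i$. Hence this $\mu$ solves (\ref{in}) for the backward message $m_{i+1\to i}=-z_{i+1}+D_{i+1}\mu$. The trajectory is feasible and satisfies (\ref{kkt}), so it is optimal.
\end{remark}

\section{Conclusions}
\label{sec:end}

We have derived the results of \cite{ZKH} from the node equations (\ref{stat})--(\ref{out}). Over a tree, these show that forward messages ignore backward ones and that a fixed point is optimal. Over the chain of a state-space model, the single identity (\ref{key}) yields both the covariances and the predictions of the Kalman filter, and it remains valid for singular covariances. Singular weights on general trees have not been treated here.

\appendices

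\section{Proof for Lemma~\ref{lem:forward}}
\label{app:forward}

Substitute $\lambda_{i|w}=P_{iw}^{-1}(m_{w\to i}-A_{i|w}x_i)$ in (\ref{stat}) for the children $w$ only. This gives $J_ix_i=b_i+A_{i|j}^T\lambda_{i|j}$. Multiplying by $A_{i|j}J_i^{-1}$ and using (\ref{weights}), we obtain
\[
A_{i|j}x_i-P_{ij}\lambda_{i|j}=A_{i|j}J_i^{-1}b_i.
\]
By (\ref{out}), the left side is $c_{ij}-m_{i\to j}$. \qed

\section{Proof for Lemma~\ref{lem:step}}
\label{app:step}

We drop the subscript $i$. Since $L=F-KH$,
\begin{align*}
L(z+D\lambda)+Ky&=Fz+LD\lambda+K(y-Hz)\\
&\stackrel{(a)}{=}Fz+LDF^T\mu\\
&\stackrel{(b)}{=}Fz+Gu+D_{i+1}\mu.
\end{align*}
Step $(a)$ is the second equation of (\ref{chainstat}) multiplied by $LD$, because $LDH^TR^{-1}=K$ by (\ref{gain}). Step $(b)$ uses $LDF^T=D_{i+1}-GQG^T$ from (\ref{gain}) and $u=-QG^T\mu$. \qed

\section{Proof for Proposition~\ref{prop:weights}}
\label{app:weights}

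Suppose $P_{i-1,i}=D_i$, which holds for $i=0$ by (\ref{start}). For an arbitrary $\mu$, put
\[
\begin{bmatrix}u\\ z\end{bmatrix}=-J_i^{-1}[G_i\ F_i]^T\mu,\qquad \lambda=-D_i^{-1}z,\qquad y=0.
\]
Multiplied by $J_i$, the first equation says that $Q_i^{-1}u=-G_i^T\mu$ and $H_i^TR_i^{-1}H_iz-\lambda=-F_i^T\mu$, which is (\ref{chainstat}). The left side of (\ref{key}) is zero, and $F_iz+G_iu=-P_{i,i+1}\mu$ by (\ref{chainweights}). Hence $(D_{i+1}-P_{i,i+1})\mu=0$ for every $\mu$, which completes the induction. \qed

\end{document}
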